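# Dimension Reduction with Two Additions per Coordinate Using Reed–Muller Covers of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Ailon and Liberty constructed a random map from $\ell_2^d$ to $\ell_2^k$ or $\ell_1^k$ that has the Johnson–Lindenstrauss property and can be applied in time $O(d\log k)$. We determine the cost of this task, including the leading constant, for $k$ between $C\log d$ and $2^{c\sqrt{\log\log d}}\log d$. This range covers the usual setting of polynomially many points and an arbitrarily small fixed distortion. We show that $(2+o(1))d$ arithmetic operations suffice for both target norms, and that $2d-2k$ are necessary. Our map adds each input coordinate to one counter and subtracts it from another. The counters are so few that a dense matrix can then be applied to them at negligible cost. The analysis rests on graphs of large degree that can be drawn in Euclidean space with all edges nearly orthogonal. We obtain them as covers of graphs of large girth, using the local testability of Reed–Muller codes.

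**Keywords** Fast dimension reduction · Arithmetic complexity · Graphs of large girth · Reed–Muller codes

## 1 Introduction

Johnson and Lindenstrauss [1] showed that a random linear map into $k=O(\varepsilon^{-2}\log n)$ dimensions preserves the distances among $n$ points of $\mathbf R^d$ up to a factor $1\pm\varepsilon$. This dimension is optimal [2]. The time needed to apply such a map is less well understood.

A dense random matrix takes time $O(dk)$, and the FJLT of Ailon and Chazelle [3] takes $O(d\log d+k^3)$. Ailon and Liberty [4] isolated the required tail bound, called it the Johnson–Lindenstrauss property (JLP), and achieved it in time $O(d\log k)$ for $k\le d^{1/2-\delta}$. Their theorem covers Euclidean and Manhattan targets and uses $O(d)$ random bits. Much of the later work aims at time $O(d\log d)$ for larger $k$ [5–8]. A recent algorithm [9] computes the Fourier transform itself in $O(d(\log d)^{1-10^{-13}})$ operations, which is still superlinear.

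For small $k$ there are two alternatives to Fourier methods. The mailman algorithm of Liberty and Zucker [10] applies a sign matrix in time $O(d\lceil k/\log d\rceil)$. Sparse matrices [11, 12] need $O(\varepsilon^{-1}\log n)$ operations per coordinate, and their sparsity is nearly optimal [13]. In all of these bounds, the cost per coordinate grows with $d$ or with $1/\varepsilon$. Fandina, Høgsgaard and Larsen [14] point out that no known lower bound excludes time $O(d)$.

### 1.1 Our Results

We show that for $k\le 2^{c\sqrt{\log\log d}}\log d$ the cost per coordinate can be brought down to $2+o(1)$ (Sects. 5–6). For $k\ge C\log d$ the constant 2 cannot be improved (Sect. 7). Table 1 gives the comparison.

**Table 1** Operations per input coordinate for $k=\lambda\log d$, where $C\le\lambda\le 2^{c\sqrt{\log\log d}}$

| Method | Operations per coordinate |
|---|---|
| Dense matrix | $O(\lambda\log d)$ |
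| FJLT [3] | $O(\log d)$ |
| Ailon–Liberty [4] | $O(\log\log d)$ |
| Mailman [10] | $O(\lambda)$ |
| This work | $2+o(1)$ |
| Lower bound | $2-o(1)$ |

The two additions are spent only on nonzero coordinates. The remaining work is smaller than $d$ by more than any fixed power of $\log d$.

A note on the range of $k$. It allows $n=d^{O(1)}$ points with any fixed $\varepsilon$, and even with $\varepsilon=2^{-c'\sqrt{\log\log d}}$. It is, however, the lower end of the range in [4], and we prove nothing new for larger $k$. The result is asymptotic, and we make no claim about practical values of $d$.

To explain the idea, regard the counters as vertices and the input coordinates as edges. The first step of our map is then the incidence matrix of a graph. Two adjacent edges give columns with correlation $\pm1/2$, so this matrix alone has large distortion. But we may measure the counters in a different Euclidean norm, which amounts to placing the vertices at points of our choice. If the average degree is much larger than $k$, the dense matrix that does so costs $o(d)$ operations. We therefore need a graph of large degree with a drawing in which *all* edges are nearly orthogonal.

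A tree has such a drawing, but its average degree is too small. A cube has large degree, but many parallel edges. Arzhantseva, Guentner and Špakula [15] and Ostrovskii [16] used $\mathbf Z_2$-homology covers to embed graphs of large girth in cubes, in such a way that parallel edges lie far apart. This is our starting point. These covers have size doubly exponential in the girth. We shrink them by replacing the cube with the syndrome space of a Reed–Muller code, a substitution borrowed from the short code of Barak et al. [17]. The main task is to show that the large girth of the base graph survives this replacement in a metric form (Lemma 5.2).

Hashing along the edges of a graph of large girth was used by Fan, Li and Yang [18] to obtain Boolean circuits of size $2n+o(n)$ for pseudorandom functions. There the hash only has to avoid collisions, whereas here it has to preserve norms.

## 2 Preliminaries

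Logarithms are to base 2, and $d$ is assumed to exceed an absolute constant. We write $\|x\|_0$ for the number of nonzero coordinates of $x$.

**Definition 2.1** ([4]) A random $k\times d$ matrix $A$ has JLP with respect to $p\in\{1,2\}$ if, whenever $\|x\|_2=1$ and $0\le\varepsilon<1/2$,

$$\Pr\bigl[\,|\|Ax\|_p-1|>\varepsilon\,\bigr]\le c_1\exp(-c_2k\varepsilon^2), \tag{2.1}$$

where $c_1,c_2>0$ are absolute constants.

An *operation* is an addition, subtraction, multiplication or division of two real numbers. The matrix is drawn in advance. The cost of applying it is the length of a straight-line program for $x\mapsto Ax$, in which real constants are allowed. The preprocessing uses exact real arithmetic, including square roots and exponentials.

### 2.1 Statement of our Theorems

The main result is Theorem 2.3. The two theorems before it are the steps of its proof.

**Theorem 2.1** *There is an absolute constant $C_0\ge1$ with the following property. For every $0<\mu\le1/2$ and every integer $b\ge1$ there is a directed graph with $N$ vertices and $M=2^bN$ edges, where*

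$$\log M\le (b/\mu)^{C_0\log(1/\mu)}, \tag{2.2}$$

*together with a point $u_a\in\mathbf R^N$ for each vertex $a$. The edge vectors $u_{\mathrm{tail}}-u_{\mathrm{head}}$ have length 1, and those of distinct edges have inner product at most $\mu$ in absolute value.*

**Theorem 2.2** *There is an absolute constant $c>0$ with the following property. For every integer $2\le\lambda\le2^{c\sqrt{\log\log d}}$ there are an integer $m$ with*

$$d^{7/8}\le m\le d\cdot2^{-(\log d)^{c/\log\lambda}},$$

*a fixed $m\times m$ matrix $R$, and a random $m\times d$ matrix $P$. Each column of $P$ has one entry $1$, one entry $-1$, and no other nonzero entries. For every unit vector $x$ and all $d^{-1/64}\le\varepsilon\le1$,*

$$\Pr\bigl[\,|\|RPx\|_2^2-1|>\varepsilon\,\bigr]\le2d^{-\varepsilon\lambda/32}. \tag{2.3}$$

*The matrix $P$ is drawn using $O(\lambda\log d)$ random bits.*

**Theorem 2.3** *Let $k\le2^{c\sqrt{\log\log d}}\log d$ and $p\in\{1,2\}$. In polynomial time, and using $o(d)$ random bits, one can draw a $k\times d$ matrix $A$ with JLP with respect to $p$, such that $Ax$ is computed with at most*

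$$2\|x\|_0+d/(\log d)^{\omega(1)}\le(2+o(1))d$$

*operations. If $k=O(\log d)$, the second term is at most $d\cdot2^{-(\log d)^{\Omega(1)}}$.*

**Theorem 2.4** *Let $A$ be any random $k\times d$ matrix satisfying (2.1). With probability at least $1-c_1d^2\exp(-c_2k/9)$, every program for $x\mapsto Ax$ uses at least $2d-2k$ operations.*

In particular, for fixed $\varepsilon\le 1/3$, any $n=d^{O(1)}$ points can be reduced to dimension $O(\varepsilon^{-2}\log n)$ with $(2+o(1))d$ operations per point. The proof of Theorem 2.4 shows that no linear map does better, even if it is chosen for the given points.

Theorem 2.4 is informative for $k\ge C\log d$, and some such condition is needed. For $k\le\frac12\log d$, a sign matrix can be applied with $(1+o(1))d$ operations by grouping its equal columns, as in [10].

## 3 Tools from Probability

We use the following consequence of Bonami's hypercontractive inequality; see [19, Theorem 9.21].

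**Theorem 3.1** *If $Y$ is a polynomial of degree at most 2 in independent uniform signs, then $(E|Y|^q)^{1/q}\le(q-1)(EY^2)^{1/2}$ for all $q\ge2$.*

When $q$ is an even integer, $Y^q$ has degree at most $2q$. The inequality then also holds for $2q$-wise independent signs.

We also need one distribution with JLP. Its running time plays no role.

**Theorem 3.2** (Ailon–Liberty [4, Theorem 2.2]) *For $k\le m^{1/3}$ and $p\in\{1,2\}$, a $k\times m$ matrix with JLP with respect to $p$ can be drawn in polynomial time from $O(m)$ random bits.*

## 4 Tools from Error Correcting Codes

Let $\mathcal P_t$ be the Reed–Muller code of functions $\mathbb F_2^w\to\mathbb F_2$ of degree at most $t$, where $t<w$. It has dimension at most $(w+1)^t$, and its dual code is $\mathcal P_{w-t-1}$ [20]. The next lemma is the standard bound on the distance of the dual.

**Lemma 4.1** *Let $S\subseteq\mathbb F_2^w$ have fewer than $2^{j+1}$ elements. If $\sum_{e\in S}Q(e)=0$ for every polynomial $Q$ of degree at most $j$, then $S$ is empty.*

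*Proof* Suppose $S$ is not empty. While more than one point remains, choose a coordinate that is not constant on the remaining points and keep the smaller side. After at most $j$ steps one point is left. The product of the corresponding affine functions sums to 1 over $S$. □

For $S\subseteq\mathbb F_2^w$, the *syndrome* $\phi(S)$ is the linear functional $Q\mapsto\sum_{e\in S}Q(e)$ on $\mathcal P_t$. We write $\phi(e)$ for $\phi(\{e\})$.

Let $\mathcal F$ be the set of affine subspaces of codimension $t$. The indicator $1_\Lambda$ of each $\Lambda\in\mathcal F$ belongs to $\mathcal P_t$. For a syndrome $z$ define

$$|z|=2^t\Pr_{\Lambda\in\mathcal F}[z(1_\Lambda)=1],\qquad \ell(z)=\min\{|S|:\phi(S)=z\}.$$

The quantity $|z|$ is a scaled Hamming weight, so it satisfies the triangle inequality. A random $\Lambda$ contains a given point with probability $2^{-t}$, and two given points with probability at most $2^{-2t}$. Hence

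$$|\phi(e)|=1,\qquad|\phi(e)+\phi(e')|\ge2-2^{1-t}\quad(e\ne e'). \tag{4.1}$$

**Theorem 4.1** (Bhattacharyya–Kopparty–Schoenebeck–Sudan–Zuckerman [21]) *There is an absolute constant $c_3>0$ with the following property. Let $0\le r<w$, and let $f:\mathbb F_2^w\to\mathbb F_2$ have relative Hamming distance $\delta$ from $\mathcal P_r$. Then the sum of $f$ over a uniformly random affine subspace of dimension $r+1$ is nonzero with probability at least $c_3\min\{2^r\delta,1\}$.*

Apply this with $r=w-t-1$ and $f=1_S$, where $\phi(S)=z$. By duality $\delta=\ell(z)/2^w$. We obtain an absolute constant $0<c_0\le1$ such that

$$|z|\ge c_0\min\{\ell(z),2^t\}\quad\text{for every syndrome } z. \tag{4.2}$$

## 5 Graphs with Nearly Orthogonal Edges

We prove Theorem 2.1. Let $g=2^D$ be the least power of two with $g\ge4c_0^{-1}\mu^{-2}$. Then $4\le D=O(\log(1/\mu))$.

Call a set of edges *even* if every vertex has even degree in it. Here directions are ignored and a loop counts twice.

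### 5.1 A Base Graph Defined by Quadratic Equations

Let $\kappa=2g(b+1)+1$, and let $F$ be the quotient of $\mathbb F_2[X]$ by an irreducible polynomial of degree $\kappa$. Let

$$J=X^{b+1}+\operatorname{span}_{\mathbb F_2}\{X,X^2,\dots,X^b\}.$$

This is an affine space with $2^b$ elements. Put

$$U(\alpha)=\begin{pmatrix}1&\alpha\\0&1\end{pmatrix},\quad L(\alpha)=\begin{pmatrix}1&0\\\alpha&1\end{pmatrix},\quad s_\alpha=U(\alpha)L(\alpha)=\begin{pmatrix}1+\alpha^2&\alpha\\\alpha&1\end{pmatrix}.$$

The base graph has vertex set $SL_2(F)$ and edge set $\mathcal E=SL_2(F)\times J$. The edge $e=(a,\alpha)$ goes from $e^-=a$ to $e^+=s_\alpha a$.

Identify $F^{2\times2}\times J$ with $\mathbb F_2^w$, where $w=4\kappa+b$. Multiplication in $F$ is bilinear over $\mathbb F_2$, and squaring is linear. This gives two properties.

- The set $\mathcal E\subseteq\mathbb F_2^w$ is the common zero set of polynomials $q_1,\dots,q_\kappa$ of degree at most 2, namely the coordinates of $\det a-1$.
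- The maps $e\mapsto e^-$ and $e\mapsto e^+$ are defined on all of $\mathbb F_2^w$, and their coordinates have degree at most 2.

The following girth bound uses the method of Margulis [22].

**Lemma 5.1** *Every nonempty even subset of $\mathcal E$ has more than $g$ edges.*

*Proof* Otherwise the graph has a cycle of at most $g$ distinct edges, possibly of length 1 or 2. Reading its labels gives a nonempty reduced word of length at most $g$ in the $s_\alpha^{\pm1}$ that equals the identity in $SL_2(F)$.

Substitute $s_\alpha=U(\alpha)L(\alpha)$ and $s_\alpha^{-1}=L(\alpha)U(\alpha)$. Two factors of the same type are adjacent only between letters $s_\alpha^{\pm1}s_\beta^{\mp1}$. There $\alpha\ne\beta$, and the two factors merge into $U(\alpha+\beta)$ or $L(\alpha+\beta)$. The word thus becomes a nonempty alternating product of at most $2g$ matrices $U(\cdot)$ and $L(\cdot)$. All arguments have degree between 1 and $b+1$.

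Apply this product to $(1,1)^T$ over $\mathbb F_2[X]$. Each factor raises the degree of one coordinate above the previous degrees of both. So the product is not the identity over $\mathbb F_2[X]$. Its entries have degree at most $2g(b+1)<\kappa$, so it is not the identity over $F$ either. □

### 5.2 Bounding Syndromes of Cycles Using Reed–Muller Codes

Use the notation of Sect. 4 with $t=2D$. An even set may be very large, so its syndrome involves a great deal of cancellation. We show that whatever survives has large weight.

**Lemma 5.2** *If $S\subseteq\mathcal E$ is even and $z=\phi(S)\ne0$, then $|z|\ge c_0g$.*

*Proof* By (4.2) it suffices to show that $\ell(z)\ge g$. Suppose that $z=\phi(S')$ for a set $S'\subseteq\mathbb F_2^w$ with $|S'|<g$.

We first show that $S'$ consists of edges. Let $Q$ have degree at most $D$. Then $q_iQ$ has degree at most $D+2\le t$ and vanishes on $S$. Therefore

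$$\sum_{e\in S':\,q_i(e)=1}Q(e)=z(q_iQ)=0.$$

By Lemma 4.1, no point of $S'$ has $q_i(e)=1$. This holds for every $i$, so $S'\subseteq\mathcal E$.

Next we show that $S'$ is even. Let $Q$ be a polynomial of degree at most $D$ on $F^{2\times2}\cong\mathbb F_2^{4\kappa}$. The function $\tilde Q(e)=Q(e^-)+Q(e^+)$ lies in $\mathcal P_t$. Its sum over a set of edges equals the sum of $Q$ over the vertices that have odd degree in that set. Since $S$ is even, $z(\tilde Q)=0$. Hence every such $Q$ sums to zero over the vertices of odd degree in $S'$. There are fewer than $2g=2^{D+1}$ of these, so by Lemma 4.1 there are none.

Lemma 5.1 now forces $S'=\emptyset$, which contradicts $z\ne0$. □

### 5.3 Drawing the Cover

Let $Z$ be the space of syndromes. Form the graph with vertex set $SL_2(F)\times Z$ and edge set $\mathcal E\times Z$, where

$$(e,z)\quad\text{goes from}\quad(e^-,z)\quad\text{to}\quad(e^+,z+\phi(e)).$$

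Let $G$ be one of its connected components, with $N$ vertices and $M$ edges. Every vertex has out-degree $2^b$, so $M=2^bN$. Moreover $\log M\le w+(w+1)^t$, where $w=O(b/\mu^2)$ and $t=O(\log(1/\mu))$. This gives (2.2).

Suppose that $(a,z)$ and $(a,z')$ are distinct vertices of $G$. An undirected walk between them projects to a closed walk in the base graph. The edges used an odd number of times form an even set with syndrome $z+z'$. Lemma 5.2 gives

$$|z+z'|\ge c_0g. \tag{5.1}$$

We now place the vertices. Put $\theta=\mu/2$. Let $\xi_\Lambda$, for $\Lambda\in\mathcal F$, be independent signs with mean $\exp(-\theta2^t/|\mathcal F|)$, and define

$$\chi(z)=\prod_{\Lambda:\,z(1_\Lambda)=1}\xi_\Lambda.$$

Then $\chi(z+z')=\chi(z)\chi(z')$ and $E\chi(z)=\exp(-\theta|z|)$. Let $\rho=2(1-\exp(-\theta))$, and note that $\rho\ge\theta$.

Place the vertex $(a,z)$ at the point $\rho^{-1/2}\chi(z)$ in the Hilbert space of square integrable random variables. The edge $(e,z)$ then has the vector

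$$v_{e,z}=\rho^{-1/2}\chi(z)\bigl(1-\chi(\phi(e))\bigr).$$

It has length 1 by (4.1). Consider two distinct edges $(e,z)$ and $(e',z')$ of $G$.

*Case 1: $e\ne e'$.* The factors $1-\chi(\cdot)$ are nonnegative. Using (4.1), we get

$$\begin{aligned}
\rho\,|\langle v_{e,z},v_{e',z'}\rangle|
&\le E\bigl[(1-\chi(\phi(e)))(1-\chi(\phi(e')))\bigr]\\
&\le1-2\exp(-\theta)+\exp\bigl(-\theta(2-2^{1-t})\bigr)\\
&\le(1-\exp(-\theta))^2+\theta2^{1-t}.
\end{aligned}$$

The inner product is therefore at most $\theta+2g^{-2}\le\mu$ in absolute value.

*Case 2: $e=e'$.* Put $y=z+z'$. Then

$$\rho\,\langle v_{e,z},v_{e,z'}\rangle=2\bigl(\exp(-\theta|y|)-\exp(-\theta|y+\phi(e)|)\bigr).$$

The weights $|y|$ and $|y+\phi(e)|$ differ by at most 1. By (5.1), applied to the tails of the two edges, both are at least $c_0g-1\ge2\mu^{-2}$. Hence

$$|\langle v_{e,z},v_{e,z'}\rangle|\le\exp(-2\theta\mu^{-2})=\exp(-1/\mu)\le\mu.$$

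The $N$ points span a space of dimension at most $N$, so they can be placed isometrically in $\mathbf R^N$. This proves Theorem 2.1. □

The graph can be found by enumeration, and the points by factoring their Gram matrix, whose entries are $\rho^{-1}\exp(-\theta|z+z'|)$. The time needed is polynomial in the bound on $M$ given by (2.2).

## 6 Reducing to Euclidean and Manhattan Space

### 6.1 Assigning Coordinates to Edges

We prove Theorem 2.2. The analysis separates heavy from light coordinates, as is usual for hashing-based embeddings; compare [11, 12].

Set $c=1/(8C_0)$. Take the graph $G$ of Theorem 2.1 with

$$\mu=1/\lambda,\qquad b=\bigl\lceil(\log d)^{c/\log\lambda}\bigr\rceil+1\le3(\log d)^{c/\log\lambda}.$$

The logarithm of the right side of (2.2) is at most

$$C_0c\log\log d+3C_0\log^2\lambda\le\tfrac12\log\log d.$$

Thus $M\le2^{\sqrt{\log d}}\le d^{1/8}$, and $G$ is constructed in time $d^{o(1)}$.

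Let $T$ be the least power of two with $T\ge d/M$. Take $T$ disjoint copies of $G$, indexed by the group $\mathbb F_2^{\log T}$. Together they have $m=NT$ vertices. We have $d^{7/8}\le T\le m\le2d\cdot2^{-b}$, as required.

Give the $d$ coordinates distinct fixed labels $(f_i,\tau_i)$, where $f_i$ is an edge of $G$ and $\tau_i\in\mathbb F_2^{\log T}$. Draw two independent families of random variables:

- uniform shifts $h_f\in\mathbb F_2^{\log T}$, one for each edge $f$ of $G$;
- uniform signs $\sigma_1,\dots,\sigma_d$.

Within each family we require only $4\lambda$-wise independence. Random polynomials over a binary field provide this from $O(\lambda\log d)$ bits.

Assign coordinate $i$ to the edge $f_i$ in copy number $\tau_i+h_{f_i}$. No two coordinates receive the same edge of the same copy. Column $i$ of $P$ has the entry $\sigma_i$ at the tail of its edge and $-\sigma_i$ at the head.

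Let $R$ be block diagonal with $T$ equal blocks, each having the points $u_a$ as its columns. For a unit vector $x$,

$$\|RPx\|_2^2-1=\sum_{i\ne i'}\sigma_i\sigma_{i'}x_ix_{i'}\Gamma_{ii'}. \tag{6.1}$$

Here $\Gamma$ is symmetric and depends only on the shifts. Its off-diagonal entries satisfy $|\Gamma_{ii'}|\le\mu$, and they vanish unless $i$ and $i'$ are assigned to the same copy.

Put $j=\lceil\varepsilon\lambda/2\rceil$, so that $1\le j\le\lambda$. Call a coordinate $i$ *heavy* if $x_i^2\ge d^{-1/4}$, and *light* otherwise. There are at most $d^{1/4}$ heavy coordinates.

*Pairs of heavy coordinates.* Any $j+1$ given coordinates land in a single copy with probability at most $T^{-j}$. Indeed, the probability equals $T^{-j}$ if their edges $f_i$ are distinct, and is zero otherwise. So some copy receives more than $j$ heavy coordinates with probability at most

$$d^{(j+1)/4}\,d^{-7j/8}\le d^{-3j/8}.$$

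Outside this event, apply Cauchy–Schwarz within each copy. The terms of (6.1) with two heavy indices then sum to at most $(j-1)\mu\le\varepsilon/2$ in absolute value.

*The remaining pairs.* Fix the shifts, and let $Y$ be the sum of all other terms of (6.1). Each of them has a light index, and each copy holds at most $M$ coordinates. Therefore

$$EY^2\le4\mu^2Md^{-1/4}\le d^{-1/8}.$$

Theorem 3.1 with $q=2j$ gives $(EY^{2j})^{1/(2j)}\le2jd^{-1/16}$. By Markov's inequality,

$$\Pr\bigl[|Y|>2jd^{-1/32}\bigr]\le d^{-j/16}.$$

Since $j\le\lambda=d^{o(1)}$, we have $2jd^{-1/32}\le d^{-1/64}/2\le\varepsilon/2$.

The two failure probabilities sum to at most $2d^{-j/16}\le2d^{-\varepsilon\lambda/32}$. This proves (2.3). □

### 6.2 Reaching Dimension $k$

We prove Theorem 2.3. Apply Theorem 2.2 with $\lambda=\max\{2,\lfloor k/\log d\rfloor\}$, so that $\lambda\log d\ge k/2$. Since $m\ge d^{7/8}\ge k^3$, Theorem 3.2 supplies a $k\times m$ matrix $\Psi$ with JLP with respect to $p$. Draw it independently of $P$, and set

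$$A=(\Psi R)P.$$

The number of random bits is $O(m+\lambda\log d)=o(d)$.

To verify (2.1) we may assume $\varepsilon\ge k^{-1/2}$, since smaller values are covered by enlarging $c_1$. Then $\varepsilon/4\ge d^{-1/64}$. By (2.3),

$$|\|RPx\|_2-1|\le\varepsilon/4$$

except with probability $2\cdot2^{-\varepsilon k/256}$. Condition on such a $P$. The JLP of $\Psi$ shows that $\|Ax\|_p$ is within a factor $1\pm\varepsilon/2$ of $\|RPx\|_2$, except with probability $c_1\exp(-c_2k\varepsilon^2/4)$. When both estimates hold, $|\|Ax\|_p-1|\le\varepsilon$. So $A$ has JLP.

The $k\times m$ matrix $\Psi R$ is computed once, in polynomial time. Given $x$, computing $Px$ takes one addition and one subtraction for each nonzero coordinate. Multiplying the result by $\Psi R$ takes at most $2km$ operations.

Finally, the bound on $\lambda$ gives

$$(\log d)^{c/\log\lambda}\ge2^{\sqrt{\log\log d}}=\omega(\log\log d).$$

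Since $k\le\log^2d$, it follows that $2km=d/(\log d)^{\omega(1)}$. For bounded $\lambda$ we get $2km\le d\cdot2^{-(\log d)^{\Omega(1)}}$. □

The argument works with any JLP distribution in place of $\Psi$, for example a dense Gaussian matrix. It costs only $O(k+\log d)$ additional random bits.

## 7 Two Operations per Coordinate Are Necessary

We prove Theorem 2.4 by counting fan-outs, a classical method in circuit complexity. See [23] for background on linear operators.

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Apply (2.1) with $\varepsilon=1/3$ to the $d^2$ unit vectors $\mathbf e_i$ and $(\mathbf e_i\pm\mathbf e_j)/\sqrt2$, $i<j$. With the stated probability, all their images have norm in $[2/3,4/3]$. In this event no column of $A$ is zero. Nor are two columns proportional, since that would give

$$\min_\pm\|A\mathbf e_i\pm A\mathbf e_j\|_p=\bigl|\|A\mathbf e_i\|_p-\|A\mathbf e_j\|_p\bigr|\le\tfrac23<\tfrac23\sqrt2.$$

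Take a program for $A$, and delete the operations that do not feed any output. Suppose $W$ operations remain. They form an acyclic graph with $d+W$ nodes and at most $2W$ wires. At most $k$ nodes are outputs, and every other node has an outgoing wire.

Start at input $i$. Move forward as long as the current node is not an output and has exactly one outgoing wire. Let $\nu_i$ be the node at which this walk stops. Every path from input $i$ to an output passes through $\nu_i$.

Fix an input at which the program is defined. By the chain rule, column $i$ of $A$ is a multiple of the derivative of the output vector with respect to the value at $\nu_i$. The columns are nonzero and no two are proportional, so $\nu_1,\dots,\nu_d$ are distinct. Hence at least $d-k$ nodes that are not outputs have two or more outgoing wires. Counting wires gives

$$2W\ge(d+W-k)+(d-k),$$

that is, $W\ge2d-2k$. □

## 8 Future Work

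- *The largest $k$ for two additions.* Our approach cannot go beyond $k=O(\log^2d)$. A graph with $d$ edges and at most $d/2$ vertices has a cycle of length $O(\log d)$. Such a cycle puts one of $2^{O(\log^2d)}$ fixed vectors in the kernel of $P$, which is incompatible with JLP for larger $k$. On the other hand, improving (2.2) to $\log M\le(b/\mu)^{O(1)}$ would extend Theorem 2.3 to $k=(\log d)^{1+\Omega(1)}$. We do not know whether such graphs exist.
- *Sparse inputs.* For $k=O(\log d)$, the additive term in Theorem 2.3 is $d\cdot2^{-(\log d)^{\Omega(1)}}$. It would be interesting to reduce it to $d^{1-\Omega(1)}$ while still spending two additions per nonzero coordinate.
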